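# The price of ordered partitions for power scores on positive data

Claude

*Autonomous unpublished manuscript*

Consider $n$ records $R_i=(x_i,y_i)$ with $x_i,y_i>0$ and distinct priorities $r_i=x_i/y_i$, listed so that $r_1>\dots>r_n$. We identify a nonempty set $S$ of records with its sum $(x(S),y(S))$ and write $r(S)=x(S)/y(S)$. An *interval* is a set of consecutive records.

**Definition 1.** *For $\gamma>0$, the power score of $S$ is $F(S)=x(S)^\gamma/y(S)$, with $F(\emptyset)=0$. The score of a partition is the sum of the scores of its blocks. A partition is ordered if its blocks are intervals.*

For $2\le T<n$, let OPT be the largest score of a partition into exactly $T$ nonempty blocks, and let ORD be the largest score of an ordered one. ORD can be computed by dynamic programming in $O(n^2T)$ steps. The theorem of [1] states that the two always agree precisely when $\gamma=2$. We ask how much can be lost by using ordered partitions at any other power.

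**Definition 2.** *The price of order is*

$$\rho_\gamma(n,T)=\sup\frac{\mathrm{OPT}}{\mathrm{ORD}},\qquad \rho_\gamma(T)=\sup_{n>T}\rho_\gamma(n,T),$$

*where the first supremum is over all lists of $n$ records as above.*

Scores are continuous in the data. The price is therefore unchanged if we allow some $x_i=0$, or tied priorities listed in a fixed order. We do so only in examples.

**Theorem 1.** *Let $2\le T<n$.*

*(a) Fix $\gamma>2$ and put $m=n-T+1$. Up to factors depending only on $\gamma$,*

$$\rho_\gamma(n,T)\asymp\frac1{m^{2-\gamma}+(m/n)^{\gamma-1}},\tag{1}$$

*and the ratio of the two sides tends to $1$ when $m\to\infty$ and $n/m\to\infty$. As $T\to\infty$,*

$$\rho_\gamma(T)\sim\frac{\gamma-1}{2\gamma-3}\left(\frac{\gamma-2}{\gamma-1}\right)^{\frac{\gamma-2}{2\gamma-3}}T^{\frac{(\gamma-1)(\gamma-2)}{2\gamma-3}}.\tag{2}$$

*For fixed $T$, $\rho_\gamma(n,T)\to2^{\gamma-2}$ as $n\to\infty$.*

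*(b) There are absolute constants $c,C>0$ such that, for all $1\le\gamma\le2$,*

$$c\,(2-\gamma)\left(\gamma-1+\frac1T\right)\le\rho_\gamma(T)-1\le C\,(2-\gamma)\left(\gamma-1+\frac1T\right).$$

*Moreover $\rho_1(T)=T/(T-1)$.*

*(c) If $0<\gamma<1$, then $\rho_\gamma(2)=\infty$, and for $T\ge3$,*

$$\rho_\gamma(T)=\frac{T-1}{\lfloor (T-1)/2\rfloor}.$$

Ordering thus fails differently on the two sides of $\gamma=2$. For $T\ge3$, the price is bounded by an absolute constant when $\gamma\le2$, and it grows as a power of $T$ when $\gamma>2$. For example, $\rho_3(T)\sim\frac23\,2^{-1/3}T^{2/3}$. By (1), this growth requires $T$ to be close to $n$.

Earlier work concerns the cases in which nothing is lost. The case $\gamma=2$ goes back to Fisher [2], and ordering by ratios for general convex scores goes back to Chakravarty, Orlin and Rothblum [3]. The closest work is that of Pehlivanian and Neill [4]. They obtain ordered optima with exactly $T$ blocks for convex subadditive scores, and with at most $T$ blocks for convex scores. Definition 2 is modelled on the price of connectivity in fair division [5, 6], which treats minimum and total additive utility. We know of no earlier upper bounds on the price for $\gamma\ne2$.

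Three ingredients are borrowed. The first claim below is the standard separation argument for convex partition problems [4, 7]. Case 2 uses systematic sampling [8], together with the split into large and small items that is usual in machine scheduling [9]. Everything needed is proved here.

*Proof.* We give the upper bounds first and the matching examples afterwards. Put $p=\gamma-1$. For $\gamma>1$, let $q=\gamma/p$ and define, for $t>0$,

$$N(x,y)=\frac{x^q}{y^{q-1}},\qquad \ell_t(x,y)=qt^{q-1}\left(x-\frac{t}{\gamma}\,y\right).$$

Then $F=N^p$, and $\ell_t$ is linear. Since $\partial_t\ell_t=q(q-1)t^{q-2}(x-ty)$, the value $\ell_t(S)$ increases strictly for $t<r(S)$ and decreases strictly for $t>r(S)$. Hence

$$N(S)\ge\ell_t(S),\quad\text{with equality at }t=r(S).\tag{3}$$

In particular $N$ is subadditive, and so is $F$ if $0<p\le1$. The records with $\ell_t(R_i)>0$ are those with $r_i>t/\gamma$, and they form an initial segment of the list.

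Given a finite set $\Theta\subset(0,\infty)$, put $w_i=\max_{t\in\Theta}\ell_t(R_i)$ and assign each record to a maximizing $t$. Call the nonempty classes the *cells* of $\Theta$. For $s>t$, the quantity $(\ell_s-\ell_t)(R_i)/y_i$ is strictly increasing in $r_i$, so cells are intervals. By (3), every subset $S$ of a cell satisfies $N(S)\ge\sum_{i\in S}w_i$. The records with $w_i\le0$ form a final segment of the last cell.

Let $B_1,\dots,B_T$ be an optimal partition, and take $\Theta=\{r(B_j)\}$. Refining its cells gives $T$ intervals $I_j$ with $\sum N(I_j)\ge\sum w_i\ge\sum N(B_j)$. The power mean inequalities now give

$$\rho_\gamma(T)\le T^{|\gamma-2|}\qquad(\gamma>1).\tag{4}$$

This settles $\gamma=2$.

**Case 1: $\gamma>2$.**

<u>Claim:</u> Let $A,B$ be disjoint and nonempty. If no transfer of one record between them increases $F(A)+F(B)$, then one of them lies entirely before the other.

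<u>Proof:</u> On the open quadrant, $F_{xx}>0$ and the Hessian determinant is $\gamma(\gamma-2)x^{2\gamma-2}y^{-4}>0$. So $F$ lies strictly above each tangent plane, except at the point of tangency. This also holds at the origin, since $\nabla F(v)\cdot v=pF(v)>F(v)$. It follows that $g=\nabla F(A)-\nabla F(B)$ has $g\cdot R_i>0$ on $A$ and $g\cdot R_i<0$ on $B$. But $g\cdot R_i/y_i$ is an affine function of $r_i$. ■

The *hull* of a block is the smallest interval containing it. By the claim, the nonsingleton blocks of an optimal partition have disjoint hulls. Put

$$K=\left\lceil\frac n{m-1}\right\rceil\ge2,\qquad \kappa=\min_{1/K\le\omega\le1}\left(\omega^p+(1-\omega)^pm^{1-p}\right)\le1.$$

<u>Claim:</u> $\mathrm{ORD}\ge\kappa\sum_{|B_j|\ge2}F(B_j)$.

<u>Proof:</u> Fix a nonsingleton block $B$, with hull $H$ of $L$ records, and let $t=r(B)$. Let $H^+$ be the initial segment of $H$ on which $\ell_t>0$. Set $u_i=\ell_t(R_i)$ on $B\cap H^+$ and $u_i=0$ elsewhere. Then $U=\sum u_i\ge N(B)$, and $N(I)\ge u(I)$ for every $I$ contained in $H^+$ or in $H\setminus H^+$.

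Cut $H^+$ into at most $K$ intervals of at most $\lceil L/K\rceil$ records each. One of them, $W$, has $u(W)=\omega U$ with $\omega\ge1/K$. Partition $H$ into $W$ and singletons. At most $|B|\le m$ of the $u_i$ are nonzero, so

$$\sum_I u(I)^p\ge U^p\left(\omega^p+(1-\omega)^pm^{1-p}\right)\ge\kappa F(B).$$

Merging adjacent intervals within $H^+$, or within $H\setminus H^+$, does not decrease the left side.

Put $e_B=\lceil L/K\rceil-1\le L-2$. We have shown that $H$ has an ordered partition into $L-e$ blocks of score at least $\kappa F(B)$ whenever $e_B\le e\le L-2$. If $H=B$, this holds for $e=L-1$ as well. So every $e$ from $e_B$ to $\max(e_B,|B|-1)$ is available. The hulls are disjoint, and therefore

$$\sum_B e_B\le n/K\le m-1=\sum_B(|B|-1).$$

We can thus choose the values $e$ to have sum $m-1$. Leaving the records outside the hulls as singletons gives exactly $n-(m-1)=T$ blocks. ■

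Suppose $T\ge3$ and put $k=\lfloor(T-1)/2\rfloor$. Any $k$ records can be made singletons of an ordered partition of size $T$: cut on both sides of each, and place the remaining cuts anywhere. The optimal partition has at most $T-1\le3k$ singletons, so they contribute at most $3\,\mathrm{ORD}$. Therefore

$$\rho_\gamma(n,T)\le3+1/\kappa.\tag{5}$$

We have $\kappa\ge\max(K^{-p},2^{1-p}m^{1-p})$ and $K\le4n/m$. This gives the upper bound in (1) for $T\ge3$, and (4) gives it for $T=2$.

Now let $m\to\infty$ and $n/m\to\infty$. Then $h=m^{1-p}+K^{-p}$ tends to $0$, and $K\sim n/m$. Treating $\omega\ge h^{1/p}$ and $\omega<h^{1/p}$ separately gives $\kappa\ge(1-h^{1/p})^ph$. So (5) yields the upper bound in (1) with factor $1+o(1)$.

<u>Claim:</u> For fixed $T$, $\limsup_{n\to\infty}\rho_\gamma(n,T)\le2^{p-1}$.

<u>Proof:</u> Let $\mathcal Q$ be best among partitions with at most $T$ blocks. Its score is at least OPT, and it is ordered by the first claim. We may assume that it has $j<T$ blocks.

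Take a block $B$ with $L\ge n/T$ records, and put $t=r(B)$. Every record of $B$ has $\ell_t\ge0$, since otherwise splitting it off would increase the score, by (3). Some run of $T-j-1$ records of $B$, avoiding the first and the last, has $\ell_t$-value at most $N(B)/\lfloor(L-2)/T\rfloor$. Make these records singletons. (If $T-j-1=0$, cut $B$ anywhere.) There are now $T$ blocks. By (3), the two remaining pieces of $B$ have total score at least $(1-o(1))2^{1-p}F(B)$, uniformly in the data. ■

**Case 2: $1<\gamma<2$.**

<u>Claim:</u> Every family $\mathcal I$ of at most $T$ disjoint intervals satisfies

$$\sum_{I\in\mathcal I}F(I)\le\frac T{T-1}\,\mathrm{ORD}.\tag{6}$$

<u>Proof:</u> If there are $T$ intervals, discard one of least score. Extend each remaining interval backwards until it reaches its predecessor or the start of the list. This adds records of higher priority, so it does not decrease $F=x^pr$. The records after the last interval, if any, form one more block. Refining to exactly $T$ blocks loses nothing, by subadditivity. ■

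<u>Claim:</u> $\displaystyle\rho_\gamma(T)\le\frac T{T-1}\cdot\frac{1+p}{1-p}$.

<u>Proof:</u> Take the cells and weights $w_i$ of $\Theta=\{r(B_j)\}$, and delete the records with $w_i\le0$. Then $\mathrm{OPT}\le\sum_jw(B_j)^p$. If at most $T$ records remain, apply (6) to them as singletons.

Otherwise, scale all records by a common factor so that the numbers $\pi_i=\min(1,w_i)$ sum to $T$. The function $\psi(u)=p\min(1,u)+(u^p-1)^+$ is concave and vanishes at $0$, so it is subadditive. Also $u^p\le\psi(u)+1-p$. Hence

$$\mathrm{OPT}\le\sum_i\psi(w_i)+(1-p)T=T+\sum_i(w_i^p-1)^+=:U.$$

Lay the records in order along $[0,T)$, as half-open segments of lengths $\pi_i$. For $u\in[0,T)$, let $I(u)$ begin with the record containing $u$. Let it stop just before the record containing $u+1$, or at the end of its cell, whichever comes first. Let $d(u)\in(0,1]$ be the distance from $u$ to the right end of $I(u)$. If $u$ lies in record $i$, then $N(I(u))\ge\max(d(u),w_i)$, so

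$$F(I(u))\ge d(u)^p+(w_i^p-1)^+.$$

We next bound $\int_0^T(1-d(u)^p)\,du$. The points $u$ stopped by the end of a given cell contribute at most $\int_0^1(1-z^p)\,dz=p/(1+p)$. Those stopped because $u+1$ lies in record $i$ contribute at most

$$\int_0^{\pi_i}\left(1-(1-z)^p\right)dz\le\frac{\pi_i\,p}{1+p},$$

since the integrand is increasing. There are at most $T$ cells, and $T\le U$, so

$$\int_0^TF(I(u))\,du\ge U-\frac{2Tp}{1+p}\ge\frac{1-p}{1+p}\,U.$$

For some $\xi\in[0,1)$, the disjoint intervals $I(\xi),I(\xi+1),\dots,I(\xi+T-1)$ have at least this total score. Apply (6). ■

This proves the upper bound in (b) for $p\le1/2$. For $p\ge1/2$ we need $\rho_\gamma(T)=1+O(1-p)$ uniformly in $T$, which is Lemma 2 of the Appendix.

**Case 3: $0<\gamma\le1$.**

Since $F=r^\gamma y^{\gamma-1}$, a nonempty initial segment of a set scores at least as much as the whole set. Number the optimal blocks so that their first records have indices $1=l_1<\dots<l_T$. Then $F(B_j)\le F(R_{l_j})$.

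If $\gamma=1$, this gives $\mathrm{OPT}\le r_1+\dots+r_T$, whereas $\mathrm{ORD}\ge r_1+\dots+r_{T-1}$. So $\rho_1(T)\le T/(T-1)$.

Now let $\gamma<1$ and $k\ge1$. If $T=2k+2$, then $T-1$ cuts suffice to isolate $R_1$ and the best $k$ of $R_{l_2},\dots,R_{l_T}$. This gives $\rho_\gamma(T)\le(2k+1)/k$.

If $T=2k+1$, isolate $R_{l_2},\dots,R_{l_{k+1}}$. The first block is then an initial segment of $B_1$, so $\mathrm{ORD}\ge\sum_{j\le k+1}F(B_j)$. Isolating $R_{l_{k+2}},\dots,R_{l_T}$ instead gives $\mathrm{ORD}\ge\sum_{j>k+1}F(B_j)$. Hence $\rho_\gamma(T)\le2$. These are the upper bounds in (c).

We turn to the lower bounds. A record *of weight* $a$ is the record $(a,a)$. A block of such records scores its total weight to the power $p$. When $p>0$, weight $0$ is allowed by continuity.

For (a), put $D=\lfloor n/m\rfloor$. Give weight $1/m$ to the records $D,2D,\dots,mD$, and weight $0$ to the other $T-1$. Grouping the heavy records shows that $\mathrm{OPT}\ge1$.

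An ordered partition of size $T$ has $\sum_I(|I|-1)=m-1$. An interval with $1+a_I$ heavy records has $|I|-1\ge a_ID$. So $\sum a_I\le m/D$, where the sum is over the blocks containing a heavy record. Since $(1+a)^p-1$ is superadditive,

$$\mathrm{ORD}\le m^{-p}\left(m+(1+m/D)^p\right)=m^{1-p}+\left(\frac1m+\frac1D\right)^p.$$

The right side is $O(m^{1-p}+(m/n)^p)$. When $m\to\infty$ and $n/m\to\infty$, it is asymptotic to $m^{1-p}+(m/n)^p$, because $D\sim n/m$ and $m^{-p}=o(m^{1-p})$. This completes the proof of (1) and of its asymptotic form.

The function $m^{1-p}+(m/T)^p$ is least at

$$m_*=\left(\frac{p-1}{p}\,T^p\right)^{1/(2p-1)},$$

where it equals $\frac{2p-1}p\,m_*^{1-p}$. Since $m_*\to\infty$ and $m_*=o(T)$, taking $m=\lceil m_*\rceil$ gives the lower bound in (2). Conversely, by (1), any choice of $n=n(T)$ for which $\rho_\gamma(n,T)\to\infty$ has $m\to\infty$ and $n/m\to\infty$, and hence $n\sim T$. The asymptotic form of (1) then gives the upper bound in (2).

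For fixed $T$, the weights $1,0,\dots,0,1$ have $\mathrm{OPT}=2^p$ and $\mathrm{ORD}=2$. So $\rho_\gamma(n,T)\ge2^{\gamma-2}$ for every $n>T$.

For (b), let $0<p<1$ and $\nu=\lfloor(T+1)/3\rfloor\ge T/4$. List $T-\nu$ records of weight $2$ and $2\nu$ records of weight $1$, with no two of the latter adjacent. Pairing the light records gives $\mathrm{OPT}\ge T2^p$. An ordered partition has at least $\nu$ blocks whose weight is an integer $z\ne2$. For these, Taylor's theorem at $z=1,3$ and convexity give

$$2^p+p2^{p-1}(z-2)-z^p\ge\tfrac12p(1-p)3^{p-2}\ge\tfrac1{18}p(1-p)2^p.$$

Summing over all blocks cancels the linear terms, and we obtain

$$\rho_\gamma(T)\ge1+p(1-p)/72.\tag{7}$$

This suffices for $p\ge1/2$.

For $0\le p\le1/2$, take the list consisting of $(a,a)$ with $a\ge1$, then $T-1$ copies of $(1,1)$, then $(0,b)$. Its singletons have total score $a^p+T-1$, and a partition of size $T$ merges exactly one pair. Merging the first record with the last loses $a^pb/(a+b)$. Merging an adjacent pair loses at least $\min(2-2^p,\,b/(1+b))$.

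With $a=100$ and $b=2$, the first loss is below $0.2$, the second is above $0.58$, and $\mathrm{ORD}\le6T$. So $\rho_\gamma(T)\ge1+1/(16T)$, which with (7) gives the lower bound in (b). For $p=0$, letting $a=b^2\to\infty$ gives $\rho_1(T)\ge T/(T-1)$.

For (c), take the $2T-1$ weights $1,\delta,1,\dots,\delta,1$. Then $\mathrm{OPT}\ge(T-1)\delta^{\gamma-1}$. An ordered partition isolates at most $\lfloor(T-1)/2\rfloor$ of the light records, and each of its other blocks scores at most $1$. Let $\delta\to0$. □

The relation between $n$ and $T$ in (a) can be seen in a small example. Take $\gamma=3$, $T=5$ and the weights

$$1,\ 0,\ 0,\ 1,\ 0,\ 0,\ 1.$$

Here $\mathrm{OPT}=9$. An ordered partition makes only two merges, too few to join two heavy records, so $\mathrm{ORD}=3$. Appending one record of weight $0$ allows a third merge and raises ORD to $5$. Appending four raises it to $9$.

For $T=2$, the weights $1,0,1$ are the limit of the counterexample given in [1] for $\gamma>2$. By (4), that example is the worst possible: $\rho_\gamma(2)=2^{\gamma-2}$. For $1<\gamma<2$, we have determined $\rho_\gamma(T)-1$ only up to absolute constants, and its exact value remains open.

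## A Appendix

Here $1<\gamma<2$. A *fractional block* is a nonzero vector $z\in[0,\infty)^n$, identified with $\sum_iz(i)R_i$. Sets are identified with their indicator vectors. Write $z\preceq z'$ if the last record used by $z$ comes no later than the first record used by $z'$.

**Lemma 1.** *Let $t_1\ge\dots\ge t_s>0$, and let $z_1,\dots,z_s$ be fractional blocks with $\ell_{t_k}(z_k)>0$. There are fractional blocks $E_1\preceq\dots\preceq E_s$ with $\sum E_k\le\sum z_k$ coordinatewise and $\ell_{t_k}(E_k)\ge\ell_{t_k}(z_k)$ for every $k$.*

*Proof.* We use induction on $s$, the case $s=1$ being trivial. Let $P$ be the initial segment of records on which $\ell_{t_1}>0$. We may delete from $z_1$ the records outside $P$. Put $z=\sum z_k$. Let $E_1$ be the shortest initial portion of $z$, with its last entry possibly reduced, for which $\ell_{t_1}(E_1)=\ell_{t_1}(z_1)$. It uses only records of $P$.

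Put $A=(E_1-z_1)^+$ and $A'=(z_1-E_1)^+$. Both are supported in $P$, and $\ell_{t_1}(A)=\ell_{t_1}(A')$. If they vanish, leave $z_2,\dots,z_s$ unchanged. Otherwise $A\preceq A'$. Write $A=\sum_{k\ge2}A_k$ with $0\le A_k\le z_k$, and replace $z_k$ by

$$z_k-A_k+\lambda_kA',\qquad\lambda_k=\ell_{t_1}(A_k)/\ell_{t_1}(A).$$

On $P$, the quotient $\ell_{t_k}(R_i)/\ell_{t_1}(R_i)$ is a positive constant times $(r_i-t_k/\gamma)/(r_i-t_1/\gamma)$, which is nondecreasing in $i$. Since $A_k$ and $\lambda_kA'$ have the same $\ell_{t_1}$-value, the replacement does not decrease $\ell_{t_k}(z_k)$.

The new $z_2,\dots,z_s$ sum to $z-E_1$, and $E_1\preceq z-E_1$. Apply the induction hypothesis to them. □

**Lemma 2.** *For $1<\gamma<2$ and $T\ge2$, with $p=\gamma-1$ and $C_p=10^{1-p}/p$,*

$$\rho_\gamma(T)\le1+2\left((2-p)C_p-1\right).$$

*In particular, $\rho_\gamma(T)=1+O(1-p)$ uniformly for $1/2\le p<1$.*

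*Proof.* We uncross the optimal blocks of comparable size, and then use the cells of the resulting priorities.

Let $B_1,\dots,B_T$ be optimal, with $t_j=r(B_j)$ least for $j=T$. Let $J$ be the set of records with $\ell_{t_T}<0$, and put $Z_j=-\ell_{t_T}(B_j\cap J)$ and $Z=\sum Z_j$. Each $B_j$ contains a record of priority at least $t_T$, so $B_j\setminus J$ is nonempty.

For $j<T$, let $S_j$ maximize $N$ over the nonempty subsets of $B_j\setminus J$, and put $M_j=N(S_j)$. Put $M_T=\ell_{t_T}(B_T\setminus J)$. On $J$ we have $\ell_{t_j}\le\ell_{t_T}$, so $N(B_j)\le M_j-Z_j$ for every $j$.

Define $M$ by $M^p=\sum M_j^p$. Concavity of $u^p$, together with $M_j\le M$, gives

$$\mathrm{OPT}\le M^p-pZM^{p-1},\qquad Z^p\le(1-p)M^p+pZM^{p-1}.$$

Adding these,

$$\mathrm{OPT}+Z^p\le(2-p)M^p.\tag{8}$$

Divide the indices $j<T$ into classes according to the integer $c$ with $2^{c-1}<M_j\le2^c$. In each class, apply Lemma 1 to the sets $S_j$ with the parameters $r(S_j)$. This gives fractional blocks $E_j$, ordered by $\preceq$ within each class, with $N(E_j)\ge M_j$. Put $\tau_j=r(E_j)$. Also put $E_T=B_T\setminus J$ and $\tau_T=t_T$. Then $\sum_jE_j(i)\le1$ for every $i$, and $\ell_{\tau_j}(E_j)\ge M_j$ for every $j$.

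Take the cells $V$ and weights $w_i$ of $\Theta=\{\tau_j\}$. Put $W_V=\sum_{i\in V}w_i^+$ and $\Sigma=\sum_VW_V^p$. The negative $w_i$ all lie in the last cell, and their sum is at least $-Z$ because $t_T\in\Theta$. Refine the cells to $T$ blocks and use $((W-Z)^+)^p\ge W^p-Z^p$. Separately, apply (6) to the parts of the cells on which $w_i>0$. These two steps give

$$\mathrm{ORD}\ge\Sigma-Z^p,\qquad\Sigma\le2\,\mathrm{ORD}.\tag{9}$$

<u>Claim:</u> A cell $V$ meets at most three of the $E_j$ in each class.

<u>Proof:</u> The class is ordered by $\preceq$, so at most one of its blocks crosses each end of $V$. Suppose $E_j$ lies inside $V$, and let $t\in\Theta$ be the parameter of $V$. If $\tau_j>t$, the first record of $V$ has priority at least $\tau_j$, so $\ell_{\tau_j}>\ell_t$ there. This is impossible. The last record excludes $\tau_j<t$ in the same way. So $\tau_j=t$.

Two blocks of the class inside $V$ would therefore have equal priority. As they are ordered and the $r_i$ are distinct, both would be multiples of a single record $R_i$. This would force $N(R_i)>2\cdot2^{c-1}$. But $R_i$ belongs to some $S_k$ of the class, so $N(R_i)\le M_k\le2^c$. ■

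Since $\sum_iE_j(i)w_i^+\ge M_j$, we can choose numbers $u_{Vj}$ with

$$0\le u_{Vj}\le\sum_{i\in V}E_j(i)w_i^+,\qquad\sum_Vu_{Vj}=M_j.$$

Then $\sum_ju_{Vj}\le W_V$. For any $z>0$, the claim gives

$$\sum_{j:\,M_j\le z}u_{Vj}\le3z+6z+z=10z.$$

The three terms account for the class containing $z$, the lower classes, and $j=T$.

Fix $V$, list the indices by increasing $M_j$, and let $U_j$ be the running sums of the $u_{Vj}$. Then $M_j\ge U_j/10$, so

$$\sum_ju_{Vj}M_j^{p-1}\le10^{1-p}\int_0^{W_V}u^{p-1}\,du=C_pW_V^p.$$

Summing over $V$ gives $M^p\le C_p\Sigma$. Finally, by (8) and (9),

$$\mathrm{OPT}-\mathrm{ORD}\le(2-p)M^p-\Sigma\le2\left((2-p)C_p-1\right)\mathrm{ORD}.\qquad\square$$

## References

[1] The source manuscript, on maximal ordered partitions for power score functions (untitled), Theorem 1.

[2] W. D. Fisher, On grouping for maximum homogeneity, *J. Amer. Statist. Assoc.* 53 (1958).

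[3] A. K. Chakravarty, J. B. Orlin and U. G. Rothblum, Consecutive optimizers for a partitioning problem with applications to optimal inventory groupings for joint replenishment, *Oper. Res.* 33 (1985).

[4] C. A. Pehlivanian and D. B. Neill, Efficient optimization of partition scan statistics via the Consecutive Partitions Property, *J. Comput. Graph. Statist.* 32 (2023), 712–729.

[5] X. Bei, A. Igarashi, X. Lu and W. Suksompong, The price of connectivity in fair division, arXiv:1908.05433.

[6] X. Bei, A. Lam, X. Lu and W. Suksompong, Welfare loss in connected resource allocation, arXiv:2405.03467.

[7] E. R. Barnes, A. J. Hoffman and U. G. Rothblum, Optimal partitions having disjoint convex and conic hulls, *Math. Programming* 54 (1992).

[8] W. G. Madow, On the theory of systematic sampling, II, *Ann. Math. Statist.* 20 (1949).

[9] N. Alon, Y. Azar, G. J. Woeginger and T. Yadid, Approximation schemes for scheduling on parallel machines, *J. Scheduling* 1 (1998).
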